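# One-Point Derivative-Free Online Optimization Needs Nearly Quadratic Memory, Even for Oblivious Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with one-point or residual feedback stores $O(d)$ numbers and has regret $O(\sqrt d\,T^{3/4})$ on convex Lipschitz losses. Second-order methods achieve $\mathrm{poly}(d)\sqrt T$ regret, up to logarithms, but store a $d\times d$ matrix. We prove that nearly quadratic memory is necessary to improve the exponent $3/4$, even when the losses are fixed in advance and share a minimizer. For every fixed $\gamma\in(0,1)$ and every polynomial horizon $T\ge d^2$, the minimax regret of algorithms with $d^{2-\gamma}$ bits of memory is $\Theta(\sqrt d\,T^{3/4})$ for Lipschitz losses and $\Theta((dT)^{2/3})$ for smooth losses. Residual feedback attains both rates. Any polynomial improvement in $T$ requires $d^2/\mathrm{polylog}(T)$ bits. This answers a question of Lattimore on the memory needed for bandit convex optimization.

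## 1 Introduction

In online zeroth-order optimization (ZO), a learner chooses $x_t\in\mathbb R^d$, pays a convex loss $f_t(x_t)$, and observes one possibly noisy value $y_t$ of that loss. The cheapest methods query $x_t=z_t+\delta u_t$, with $u_t$ a random unit vector, and move the center $z_t$ by gradient descent using one of the estimators

$$\text{(One-point feedback):}\quad \tilde g_t=\frac d\delta\,y_tu_t,\qquad\quad \text{(Residual feedback):}\quad \tilde g_t=\frac d\delta\,(y_t-y_{t-1})u_t. \tag{1}$$

The first is due to Flaxman et al. (2005) and the second to Zhang et al. (2020). Both give regret of order $T^{3/4}$ for Lipschitz losses and $T^{2/3}$ for smooth losses. Zhang et al. motivate their method partly by its low cost compared with algorithms that attain $\sqrt T$ regret.

It is natural to ask whether a light method can also attain $\sqrt T$. Lattimore (2026, Chapter 14) observes that the algorithms with $\tilde O(\mathrm{poly}(d)\sqrt T)$ regret all use $\Omega(d^2)$ memory, and asks for a proof that this is necessary.

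**Contributions:** We give such a proof, up to logarithmic factors in the memory. Moreover, at polynomial horizons, an algorithm with $d^{2-\gamma}$ bits cannot improve on (1) by more than a constant factor. The algorithm may be randomized and may use unlimited computation. The hard losses are oblivious, as in Zhang et al. (2020): they are drawn before play, from a distribution that does not depend on the algorithm. The bounds therefore also hold against adaptive adversaries. In the smooth case, the hard losses are ordinary least-squares objectives.

**Related work:** Bubeck et al. (2017) and Fokkema et al. (2024) obtain $\tilde O(\mathrm{poly}(d)\sqrt T)$ regret, and Bakhtiari et al. (2026) obtain $\tilde O(d^{3/2}\sqrt T)$. He and Zhang (2026) attain the latter rate while storing $O(d^2)$ real numbers.

Two earlier lower bounds are closest to ours. Hu et al. (2016) rule out $\sqrt T$ regret for algorithms that access the losses only through a biased gradient oracle. Rajaraman and Han (2026) prove $\Omega(\sqrt d\,T^{3/4})$ without any memory restriction when $d^2\lesssim T\lesssim d^{10/3}$. By the upper bounds above, no unrestricted lower bound of this form can extend much past $T=d^4$.

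Memory lower bounds are known for linear regression (Sharan et al., 2019), first-order convex optimization (Marsden et al., 2022; Menart et al., 2026), and feasibility problems (Blanchard, 2024). We borrow the use of high moments from Raz (2017) and Sharan et al., robust linear independence from Marsden et al., and the nesting of hard problems on separate time scales from Blanchard. Our bottom level is a sign-estimation problem in the style of Shamir (2013). The new ingredients are the construction in Section 2 and Lemma 2.4, which allows it to be iterated. For prediction with expert advice the situation is different, since polylogarithmic memory suffices against oblivious losses (Peng and Rubinstein, 2023).

## 2 Preliminaries and Nested Regression Losses

Let $\mathcal X$ be the Euclidean unit ball in $\mathbb R^d$. Matrix norms are operator norms, $g$ denotes a standard Gaussian vector, and $C$ denotes a universal constant.

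**Definition 2.1 (Loss classes).** The class $\mathcal F_{\rm Lip}$ consists of the convex $3$-Lipschitz functions $f:2\mathcal X\to[0,5]$. The subclass $\mathcal F_{\rm sm}$ consists of those with $1$-Lipschitz gradient. The subclass $\mathcal F_{\rm sc}$ consists of those that are $1$-strongly convex.

A sequence $f_1,\dots,f_T$ is fixed before play. At time $t$, the learner queries $x_t\in2\mathcal X$ and observes $y_t=f_t(x_t)+\sigma\xi_t$, where the $\xi_t$ are independent standard Gaussians. The regret is

$$R_T=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

As in Zhang et al. (2020), queries may leave $\mathcal X$. This only strengthens the lower bounds. Exact feedback is treated in Remark 4.4.

**Definition 2.2 ($S$-bit algorithm).** An $S$-bit algorithm has a state $s_t$ in a set of size at most $2^S$. It draws $x_t$ from a distribution determined by $(t,s_t)$, and then draws $s_{t+1}$ from a distribution determined by $(t,s_t,x_t,y_t)$.

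Thus only the information carried between rounds is charged.

### The construction

Fix a height $H\ge1$, a branching number $N\ge1$ and a radius $r\in(0,1]$, with

$$d\ge 8000\,NH^{3/2}\sqrt{S+H}. \tag{2}$$

Let $k$ be the largest even integer not exceeding $d/(200HN)$. Set $n_p=d-(H-p)Nk$ for $0\le p\le H$. Then

$$k\ge \frac d{400HN},\qquad k^2\ge400H(S+H),\qquad n_0\ge \frac d2\ge100Nk. \tag{3}$$

Take a complete $N$-ary tree of height $H$, with $B=N^H$ leaves. A node $v$ of height $p$ carries a matrix $M_v\in\mathbb R^{n_p\times d}$ and a target $\theta_v\in\mathbb R^{n_p}$. The root carries $(I_d,x^*)$, where $x^*\sim\mathcal N(0,\frac{r^2}{16d}I_d)$.

Each node $v$ of height $p\ge1$ draws its own independent matrices $A_1,\dots,A_N\in\mathbb R^{n_{p-1}\times k}$, with independent $\mathcal N(0,1/n_{p-1})$ entries. Write vectors in $\mathbb R^{n_p}$ as $(z,u_1,\dots,u_N)$, where $z\in\mathbb R^{n_{p-1}}$ and $u_i\in\mathbb R^k$. The $j$-th child of $v$ carries $(\Gamma_jM_v,\Gamma_j\theta_v)$, where

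$$\Gamma_j(z,u_1,\dots,u_N)=\frac14\Big(z+\sum_{i>j}A_iu_i\Big). \tag{4}$$

Assign the rounds to the leaves from left to right, in consecutive intervals of length at most $\lceil T/B\rceil$. Empty intervals are allowed. During the interval of a leaf carrying $(M,\theta)$, the loss is

$$f(x)=\sum_{i=1}^{n_0}\varphi\big((Mx-\theta)_i\big),\qquad \varphi(a)=\frac{|a|}{\sqrt{n_0}}\ \text{ (absolute loss)}\quad\text{or}\quad\varphi(a)=\frac{a^2}2\ \text{ (square loss)}. \tag{5}$$

If $\|M\|>1$, we use the zero loss instead.

Since $\theta_v=M_vx^*$ at every node, all losses vanish at $x^*$. When $\|x^*\|\le1$, the absolute losses belong to $\mathcal F_{\rm Lip}$ and the square losses to $\mathcal F_{\rm sm}$.

The idea is as follows. From child $j-1$ to child $j$, the target moves by $-A_ju_j/4$, and $A_j$ disappears from the losses. A learner that remembers $A_j$ knows a $k$-dimensional subspace containing this move. A learner that has forgotten $A_j$ faces uncertainty in every direction, at a scale smaller by about $\sqrt N$. The same argument can then be repeated inside the child. After $H$ levels there are about $\varepsilon^{-2}$ leaves, and each presents a fresh problem at scale $\varepsilon$. For the absolute loss, each takes about $d^2/\varepsilon^2$ rounds to solve. The learner therefore pays $\varepsilon$ per round for $d^2/\varepsilon^4$ rounds.

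The following notion makes this induction precise.

**Definition 2.3 (Small functions).** A measurable function $Q:\mathbb R^n\to[0,1]$ is *$(\rho,\mu)$-small* if $\mathbb E\,Q(c+\rho g)\le\mu$ for every $c\in\mathbb R^n$.

Such a function is also $(\rho',\mu)$-small for all $\rho'\ge\rho$, because the extra Gaussian variance can be absorbed into $c$.

**Lemma 2.4 (Forgetting).** *Let $k$ be even, with $2\le k\le n$. Let $\{Q_s\}$ be a family of at most $2^S$ functions on $\mathbb R^n$, each $(\frac1{32}\sqrt{k/n},\mu)$-small. Let $A\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,1/n)$ entries, and let $z\in\mathbb R^n$ and $u\in\mathbb R^k$ be standard Gaussian, with $A,z,u$ independent. Suppose that a random index $\hat s$ is conditionally independent of $z$ given $(A,z+Au)$. Then*

$$\mathbb E\,Q_{\hat s}(z)\le 2^{2+2S/k}\mu+2e^{-k/2}.$$

The proof is in Appendix A. The next lemma treats a single leaf and does not use the memory bound. For $\rho>0$, define

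$$(\Delta,\tau^*)=\begin{cases}\left(\dfrac{\rho\sqrt{n_0}}{400},\ \dfrac{\sigma^2n_0}{40\rho^2}\right)&\text{for the absolute loss},\\[3mm]\left(\dfrac{n_0\rho^2}{1600},\ \dfrac{\sigma^2}{330\rho^4}\right)&\text{for the square loss}.\end{cases} \tag{6}$$

**Lemma 2.5 (One leaf).** *Fix $M$ and $c$, and let $\theta=c+\rho g$. Any algorithm that makes $\tau$ noisy queries to the loss (5), where $1\le\tau\le\tau^*$, satisfies*

$$\Pr\Big[\sum_{t=1}^\tau f(x_t)\le\tau\Delta\Big]\le2e^{-n_0/200}.$$

The proof is in Appendix B. Together, the two lemmas control the whole tree.

**Proposition 2.6 (All leaves).** *Assume (2). Put $K=(10^7H)^H$, and define $\Delta,\tau^*$ by (6) with $\rho^2=r^2/(16dBK)$. If $\lceil T/B\rceil\le\tau^*$, then for every $S$-bit algorithm there is a realization of the construction with $\|x^*\|\le r$ on which*

$$\mathbb E\sum_{t=1}^Tf_t(x_t)\ge \frac{T\Delta}2.$$

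The proof is in Appendix C.

## 3 ZO with Bounded Memory for Convex Online Optimization

We state the lower bounds under a single condition, in which the height $H$ is a free parameter.

**Assumption 3.1 (Bounded memory).** The normalized horizon $U=T/(\sigma d)^2$ lies in $[1,T^2]$, and the integer $H\ge1$ satisfies

$$H^3(S+H)\,U^{1/H}\le10^{-9}d^2.$$

A larger height accommodates a longer horizon. In particular, a constant height suffices for large $d$ whenever $T$ is polynomial in $d$ and $S\le d^{2-\gamma}$.

**Theorem 3.2 (Regret for Convex Lipschitz $f_t$).** *Under Assumption 3.1, for every $S$-bit algorithm there is a fixed sequence in $\mathcal F_{\rm Lip}$, with a common minimizer in $\mathcal X$, on which*

$$R_T\ge(CH)^{-H/2}\sqrt{\sigma d}\;T^{3/4}.$$

The proof is in Appendix D. For $\sigma=1$ and $T\ge d^{10/3}$, the lower bound of Rajaraman and Han (2026) grows as $\sqrt T$. Theorem 3.2 shows that with bounded memory the $T^{3/4}$ regime continues.

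Smoothness changes the exponent but does not remove the obstruction.

**Theorem 3.3 (Regret for Convex Smooth $f_t$).** *Under Assumption 3.1, for every $S$-bit algorithm there is a fixed sequence of quadratics in $\mathcal F_{\rm sm}$, with a common minimizer in $\mathcal X$, on which*

$$R_T\ge(CH)^{-H}(\sigma dT)^{2/3}.$$

**Theorem 3.4 (Regret for Strongly Convex $f_t$).** *Under Assumption 3.1, for every $S$-bit algorithm there is a fixed sequence in $\mathcal F_{\rm sc}$ on which*

$$R_T\ge(CH)^{-H}(\sigma dT)^{2/3}.$$

Both proofs are in Appendix D. The exponent of $T$ in Theorem 3.4 matches that of one-point gradient descent for strongly convex losses (Agarwal et al., 2010).

## 4 Optimality of Residual Feedback

To compare the lower bounds with (1), we need a finite-precision version of the usual guarantee. Its proof is standard and is included in Appendix E.

**Proposition 4.1.** *Let $\sigma\le1$ and $T\ge\max\{2,d^2\}$. A rounded version of residual feedback uses $O(d\log T)$ bits. Its regret is $O(\sqrt d\,T^{3/4})$ on $\mathcal F_{\rm Lip}$ and, with a different $\delta$, $O((dT)^{2/3})$ on $\mathcal F_{\rm sm}$.*

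Let $R^*(\mathcal F,S)$ denote the minimax regret of $S$-bit algorithms over fixed sequences in $\mathcal F$, with $\sigma=1$.

**Corollary 4.2 (Minimax regret with subquadratic memory).** *Fix $\gamma\in(0,1)$ and $b\ge2$. For all sufficiently large $d$, all $d^2\le T\le d^b$, and all $Cd\log T\le S\le d^{2-\gamma}$,*

$$R^*(\mathcal F_{\rm Lip},S)=\Theta\big(\sqrt d\,T^{3/4}\big),\qquad R^*(\mathcal F_{\rm sm},S)=\Theta\big((dT)^{2/3}\big).$$

*The constants depend only on $\gamma$ and $b$.*

*Proof.* Take $H=\lceil2b/\gamma\rceil$. Then $U^{1/H}\le d^{\gamma/2}$, so Assumption 3.1 holds for large $d$. Apply Theorems 3.2 and 3.3 and Proposition 4.1. ∎

Letting the height grow brings the memory bound within logarithmic factors of $d^2$, and removes the restriction to polynomial horizons.

**Corollary 4.3 (Nearly quadratic memory is necessary).** *Fix $\gamma\in(0,1)$. If $T\ge d^2$ is sufficiently large in terms of $\gamma$, and $1\le S\le d^2/(\log T)^{5+4/\gamma}$, then*

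$$R^*(\mathcal F_{\rm Lip},S)\ge\sqrt d\,T^{3/4-\gamma},\qquad R^*(\mathcal F_{\rm sm},S)\ge d^{2/3}T^{2/3-\gamma}.$$

*Proof.* Put $L=\log T$ and $H=\lfloor\gamma L/(2\log L)\rfloor$. For large $T$, we have $(CH)^H\le L^{2H}\le T^\gamma$ and $U^{1/H}\le L^{4/\gamma}$. Also $H^3(S+H)\le2SL^4$. Hence Assumption 3.1 holds once $L\ge2\cdot10^9$. ∎

Take $T$ to be a sufficiently large fixed power of $d$. It follows that any guarantee of the form $\mathrm{poly}(d)\,T^{3/4-\Omega(1)}$ for Lipschitz losses requires $d^2/\mathrm{polylog}(d)$ bits. This includes every $\tilde O(\mathrm{poly}(d)\sqrt T)$ guarantee. The bound agrees up to logarithms with the storage of He and Zhang (2026), although they count real numbers rather than bits.

**Remark 4.4 (Exact feedback).** The noise can be absorbed into the losses as a constant offset, which does not affect regret. This gives oblivious random losses with exact feedback. They satisfy the bounded variation assumption of Zhang et al. (2020) with $V_f^2=25+2\sigma^2$.

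The offsets can also be made bounded. Take $\sigma=(8\log T)^{-1/2}$ and clip each offset to $[-1,1]$. Clipping occurs with probability at most $2T^{-3}$, so it changes the expected regret by $O(T^{-2})$. By averaging, we may then fix the offsets. Thus Theorems 3.2–3.4, with this $\sigma$ and up to this additive error, also hold for deterministic losses with values in $[-1,6]$ and exact feedback.

## 5 Conclusion

We determined the minimax regret of one-point convex optimization with $d^{2-\gamma}$ bits of memory at all polynomial horizons $T\ge d^2$, for both Lipschitz and smooth oblivious losses. Residual feedback is optimal in this class, and a better exponent requires nearly quadratic memory. We have not optimized the constants or the logarithmic factors in the memory threshold. The proof relies on time variation and gives no memory lower bound for a single fixed loss.

## References

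- A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT, 2010.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. FOCS, 2024.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
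- L. He, L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
- X. Hu, Prashanth L. A., A. György, C. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. AISTATS, 2016.
- T. Lattimore. *Bandit Convex Optimisation*. Cambridge University Press, 2026. arXiv:2402.06535.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
- M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
- B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.
- N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- R. Raz. A time-space lower bound for a large class of learning problems. FOCS, 2017.
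- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
- V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
- Y. Zhang, Y. Zhou, K. Ji, M. Zavlanos. Boosting one-point derivative-free online optimization via residual feedback. arXiv:2010.07378, 2020.

# Appendix

We use two standard Gaussian estimates.

- **(G1)** If $m\le n$ and $A\in\mathbb R^{n\times m}$ has independent $\mathcal N(0,1/n)$ entries, then $\Pr[\|A\|>3]\le e^{-n/2}$ (Davidson and Szarek, 2001).
- **(G2)** For $0<a<1$, the Chernoff bound gives $\Pr[\chi_m^2\le am]\le(ea)^{m/2}$.

## A Proof of Lemma 2.4

Put $l=k/2$ and $\beta=e^{-k/2}$. For $b\in\mathbb R^n$, define

$$F_s(A,b)=\mathbb E_w\,Q_s(b+Aw/4),\qquad w\sim\mathcal N(0,I_k).$$

**Step 1: a moment bound.** We claim that for every fixed $s$ and $b$,

$$\mathbb E_A\big(F_s(A,b)-\beta\big)_+^l\le\mu^l. \tag{7}$$

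Let $w_1,\dots,w_l$ be independent copies of $w$. Let $D_i$ be the distance from $w_i$ to the span of $w_1,\dots,w_{i-1}$, and put $I_i=\mathbf 1\{D_i\ge\sqrt k/8\}$. Given the earlier vectors, $D_i^2$ is chi-squared with at least $k/2$ degrees of freedom. By (G2),

$$\Pr[I_i=0\mid w_1,\dots,w_{i-1}]\le(e/32)^{k/4}\le\beta.$$

Since $0\le Q_s\le1$, for each fixed $A$ we obtain

$$\mathbb E\big[I_i\,Q_s(b+Aw_i/4)\mid w_1,\dots,w_{i-1}\big]\ge\big(F_s(A,b)-\beta\big)_+.$$

Iterating this inequality gives

$$\big(F_s(A,b)-\beta\big)_+^l\le\mathbb E_{w_1,\dots,w_l}\prod_{i=1}^lI_i\,Q_s(b+Aw_i/4). \tag{8}$$

Now fix $w_1,\dots,w_l$ with all $I_i=1$, and average over $A$. Given $Aw_1,\dots,Aw_{i-1}$, the vector $Aw_i/4$ is Gaussian with covariance $\frac{D_i^2}{16n}I_n$. Its standard deviation in each coordinate is at least $\frac1{32}\sqrt{k/n}$. Smallness holds for every center, so the $i$-th factor in (8) has conditional expectation at most $\mu$. This proves (7).

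**Step 2: isolating an independent direction.** Let $h=z+Au$, and let $\mathcal E$ be the event $\|A\|\le3$. Given $(A,h)$, the vector $z$ is Gaussian with mean $(I+AA^\top)^{-1}h$ and covariance

$$\Sigma=AA^\top(I+AA^\top)^{-1}.$$

On $\mathcal E$ we have $\Sigma\succeq AA^\top/10\succeq AA^\top/16$. Since $\hat s$ is conditionally independent of $z$, on $\mathcal E$ we can realize the joint law as

$$z=b+Aw/4.$$

Here, given $(A,h,\hat s)$, the vector $b$ is Gaussian with mean $(I+AA^\top)^{-1}h$ and covariance $\Sigma-AA^\top/16$. The vector $w$ is standard Gaussian and independent of $(A,h,\hat s,b)$. Consequently,

$$\mathbb E[\mathbf 1_{\mathcal E}Q_{\hat s}(z)]=\mathbb E[\mathbf 1_{\mathcal E}F_{\hat s}(A,b)]. \tag{9}$$

Given only $A$, the vector $b$ is centered Gaussian with covariance $I-AA^\top/16$. The eigenvalues of this matrix lie in $[7/16,1]$, and at most $k$ of them differ from $1$. The conditional density of $b$ is therefore at most $(16/7)^{k/2}\le2^k$ times the standard Gaussian density. The latter does not depend on $A$. Thus (7) gives, for every fixed $s$,

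$$\mathbb E\big[\mathbf 1_{\mathcal E}(F_s(A,b)-\beta)_+^l\big]\le2^k\mu^l. \tag{10}$$

**Step 3: summing over memory states.** By (9), Jensen's inequality, (10) and (G1),

$$\begin{aligned}\mathbb E\,Q_{\hat s}(z)&\le\Pr[\mathcal E^c]+\beta+\Big(\sum_s\mathbb E\big[\mathbf 1_{\mathcal E}(F_s(A,b)-\beta)_+^l\big]\Big)^{1/l}\\&\le2e^{-k/2}+2^{(S+k)/l}\mu.\end{aligned}$$

Since $(S+k)/l=2+2S/k$, the lemma follows. ∎

## B Proof of Lemma 2.5

Write $n=n_0$. For both losses, $\Delta=n\varphi(\rho/2)/200$. Call a run *cheap* if $\sum_tf(x_t)\le\tau\Delta$.

**Step 1: reduction to random signs.** Let $J=\{i:1/2\le|g_i|\le2\}$ and $m=|J|$. Each index belongs to $J$ with probability greater than $0.57$. By Hoeffding's inequality, $\Pr[m<n/2]\le e^{-n/200}$.

Condition on all the $|g_i|$ and on the signs outside $J$, and suppose that $m\ge n/2$. The remaining sign vector $\omega\in\{\pm1\}^J$ is uniform. Any function of a single sign is affine in that sign, so

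$$f(x)=\alpha(x)+\langle a(x),\omega\rangle,$$

where $\alpha$ and $a$ do not depend on $\omega$. With $v=Mx-c$,

$$a_i(x)=\tfrac12\big[\varphi(v_i-\rho|g_i|)-\varphi(v_i+\rho|g_i|)\big].$$

**Step 2: two properties of a cheap run.** Put $\Lambda=\sigma^{-2}\sum_t\|a(x_t)\|^2$.

For the absolute loss, $|a_i(x)|\le2\rho/\sqrt n$. Hence $\Lambda\le4\rho^2\tau/\sigma^2$.

For the square loss and $i\in J$, we have $|a_i(x)|\le2\rho|v_i|$ and $v_i^2\le2(Mx-\theta)_i^2+8\rho^2$. Hence $\|a(x)\|^2\le4\rho^2(4f(x)+8n\rho^2)$. On a cheap run, this gives $\Lambda\le33n\rho^4\tau/\sigma^2$.

Since $\tau\le\tau^*$, in both cases a cheap run satisfies

$$\Lambda\le n/10\le m/5. \tag{11}$$

Next, let $\bar x$ be the average query, and put $\hat\omega_i=\operatorname{sign}((M\bar x-c)_i)$, breaking ties by a fixed rule. Each $i\in J$ with $\hat\omega_i\ne\omega_i$ contributes at least $\varphi(\rho/2)$ to $f(\bar x)$. On a cheap run, convexity gives $f(\bar x)\le\Delta$. Therefore

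$$|\{i\in J:\hat\omega_i\ne\omega_i\}|\le n/200\le m/100. \tag{12}$$

**Step 3: change of measure.** For $h\in\mathbb R^J$, let $P_h$ be the law of the transcript when the observations are $y_t=\alpha(x_t)+\langle a(x_t),h\rangle+\sigma\xi_t$. Up to a factor that does not depend on $h$, its likelihood is

$$\mathcal L(h)=\exp\Big(-\frac1{2\sigma^2}\sum_t\big(y_t-\alpha(x_t)-\langle a(x_t),h\rangle\big)^2\Big).$$

Let $\bar P$ be the mixture of $P_h$ over $h\sim\mathcal N(0,I_m)$. Its likelihood is $\bar{\mathcal L}=\mathbb E_h\mathcal L(h)$. Changing measure to $\mathcal N(\omega,I_m)$ and applying Jensen's inequality gives

$$\log\bar{\mathcal L}\ge\mathbb E_{h\sim\mathcal N(\omega,I_m)}\log\mathcal L(h)-\frac m2=\log\mathcal L(\omega)-\frac\Lambda2-\frac m2.$$

By (11), $dP_\omega/d\bar P\le e^{0.6m}$ on transcripts that are cheap for $\omega$. By (12) and the entropy bound for Hamming balls, any one transcript is cheap for at most $e^{0.06m}$ sign vectors. Thus

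$$2^{-m}\sum_\omega P_\omega[\text{cheap for }\omega]\le2^{-m}e^{0.66m}\le e^{-0.03m}\le e^{-n/200}.$$

Adding the probability that $m<n/2$ proves the lemma. ∎

## C Proof of Proposition 2.6

Define

$$\rho_H=\frac r{4\sqrt d},\qquad\rho_{p-1}=\frac{\rho_p}{\sqrt{10^7HN}},$$

so that $\rho_0=\rho$. Also define

$$\mu_0=2e^{-k/2},\qquad\mu_p=2^{2+2S/k}\mu_{p-1}+2e^{-k/2}.$$

Fix a leaf $\lambda$ whose interval has length $\tau\ge1$. Call it *cheap* if $\|M_\lambda\|\le1$ and the total loss in its interval is at most $\tau\Delta$.

Let $v$ be the ancestor of $\lambda$ at height $p$. For an arbitrary matrix $M$, target $\theta$ and state $s$, consider the following experiment. Generate the subtree of $v$ from $(M_v,\theta_v)=(M,\theta)$, with fresh random matrices, and start the algorithm in state $s$ at the first round of that subtree. Let $q_p(M,\theta,s)$ be the probability that $\lambda$ is cheap.

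**Claim.** *For all $M$ and $s$, the function $q_p(M,\cdot,s)$ is $(\rho_p,\mu_p)$-small.*

For $p=0$, this follows from Lemma 2.5 and $n_0\ge100k$.

Let $p\ge1$, and fix $M$, $s$ and a center $c$. Write

$$\theta=c+\rho_p(z,u_1,\dots,u_N),$$

where all components are independent standard Gaussians. Suppose that $\lambda$ lies in the subtree of child $j$. Condition on $(A_i,u_i)$ for all $i\ne j$.

By (4), the map $\Gamma_j$ does not involve $A_j$. Hence child $j$ carries a fixed matrix $M'=\Gamma_jM$ and the target $c'+\rho_pz/4$, where

$$c'=\Gamma_jc+\frac{\rho_p}4\sum_{i>j}A_iu_i$$

is also fixed. For each state $s'$, define

$$Q_{s'}(z)=q_{p-1}(M',\,c'+\rho_pz/4,\,s').$$

By (3), $\frac{\rho_p}{128}\sqrt{k/n_{p-1}}\ge\rho_{p-1}$. The induction hypothesis therefore shows that every $Q_{s'}$ is $(\frac1{32}\sqrt{k/n_{p-1}},\mu_{p-1})$-small.

An earlier child $j'<j$ carries a matrix determined by $A_j$, and the target

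$$\Gamma_{j'}c+\frac{\rho_p}4\Big(z+A_ju_j+\sum_{i>j',\ i\ne j}A_iu_i\Big).$$

This target is determined by $(A_j,z+A_ju_j)$. All other randomness used before child $j$ is independent of $(A_j,z,u_j)$. Hence the state $\hat s$ in which the algorithm enters child $j$ is conditionally independent of $z$ given $(A_j,z+A_ju_j)$.

The matrices drawn inside the subtree of child $j$ are fresh, and the algorithm depends on its past only through $\hat s$. The conditional probability that $\lambda$ is cheap is therefore $\mathbb E\,Q_{\hat s}(z)$. By Lemma 2.4, it is at most $\mu_p$. Averaging over the conditioning proves the claim.

**Conclusion.** At the root, the claim gives $\Pr[\lambda\text{ is cheap}]\le\mu_H$. By (3), we have $k\ge20H$ and $HS\le k^2/400$. Thus

$$\mu_H\le3e^{-k/2}\,2^{2H+2HS/k}\le3e^{-k/2}\,2^{k/10+k/200}\le\frac14.$$

If $\|[A_1,\dots,A_N]\|\le3$ at a node, then all its maps satisfy $\|\Gamma_j\|\le\sqrt{10}/4<1$. Applying (G1) along the path to $\lambda$ gives

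$$\Pr[\|M_\lambda\|>1]\le He^{-n_0/2}\le\frac1{16}.$$

Markov's inequality gives $\Pr[\|x^*\|>r]\le1/16$.

So, with probability at least $1/2$, we have $\|x^*\|\le r$ and the loss in $\lambda$ exceeds $\tau\Delta$. The losses are nonnegative, and summing over the leaves yields

$$\mathbb E\Big[\mathbf 1\{\|x^*\|\le r\}\sum_{t=1}^Tf_t(x_t)\Big]\ge\frac{T\Delta}2.$$

The vector $x^*$ and the matrices are independent of the noise and of the algorithm's randomness. Hence some fixed realization with $\|x^*\|\le r$ has expected total loss at least $T\Delta/2$. ∎

## D Proof of Theorems 3.2–3.4

In each case we choose $N\le2U^{1/(2H)}$. Assumption 3.1 then implies (2). Recall that $T=\sigma^2d^2U$, $n_0\ge d/2$ and $K=(10^7H)^H$.

**Theorem 3.2.** Use the absolute loss with $r=1$ and $N=\lceil U^{1/(2H)}\rceil$. Then $\sqrt U\le B\le2^H\sqrt U$. It follows that $T/B\le\sigma^2d^2B$ and $\sigma^2d^2B\ge T/\sqrt U\ge1$. Therefore

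$$\lceil T/B\rceil\le2\sigma^2d^2B\le\sigma^2d^2BK/5\le\tau^*.$$

Also $\Delta\ge1/(2400\sqrt{BK})$. All losses vanish at $x^*\in\mathcal X$, so Proposition 2.6 gives

$$R_T\ge\frac T{4800\sqrt{BK}}\ge(CH)^{-H/2}\,TU^{-1/4}=(CH)^{-H/2}\sqrt{\sigma d}\,T^{3/4}.$$

**Theorem 3.3.** Use the square loss with $r=1$ and $N=\lceil U^{1/(3H)}\rceil$. Then $U^{1/3}\le B\le2^HU^{1/3}$. It follows that $T/B\le\sigma^2d^2B^2$ and $\sigma^2d^2B^2\ge T/U^{1/3}\ge1$. Therefore

$$\lceil T/B\rceil\le2\sigma^2d^2B^2. \tag{13}$$

This is at most $\tau^*=\frac{256}{330}\sigma^2d^2B^2K^2$. Also $\Delta\ge1/(51200BK)$. Proposition 2.6 gives

$$R_T\ge\frac T{102400\,BK}\ge(CH)^{-H}\,TU^{-1/3}=(CH)^{-H}(\sigma dT)^{2/3}.$$

**Theorem 3.4.** Keep $N=\lceil U^{1/(3H)}\rceil$, and use the absolute loss with $r=1/(4800\sqrt{BK})$. Then

$$\Delta\ge\frac r{2400\sqrt{BK}}=2r^2,\qquad\tau^*\ge\frac{\sigma^2d^2BK}{5r^2}\ge2\sigma^2d^2B^2.$$

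By (13), Proposition 2.6 applies.

Add $\|x\|^2/2$ to every loss, which places the losses in $\mathcal F_{\rm sc}$. The added term is known, so an $S$-bit algorithm for the modified losses can be simulated on the original losses with $S$ bits. The learner's expected total loss is thus at least $T\Delta/2\ge Tr^2$, whereas $x^*$ has total loss at most $Tr^2/2$. Hence

$$R_T\ge Tr^2/2\ge(CH)^{-H}(\sigma dT)^{2/3}.\qquad∎$$

## E Proof of Proposition 4.1

The state consists of a center $z_t\in\mathcal X$ and a number $\hat y_{t-1}\in[0,5]$. Both lie on a grid of spacing $T^{-3}$ and are initially zero. This requires $O(d\log T)$ bits.

At time $t$, draw $u_t$ uniformly from the unit sphere, query $x_t=z_t+\delta u_t$, and form

$$\tilde g_t=\frac d\delta(y_t-\hat y_{t-1})u_t.$$

To obtain $z_{t+1}$, round each coordinate of $\Pi_{\mathcal X}(z_t-\eta\tilde g_t)$ toward zero. To obtain $\hat y_t$, clip $y_t$ to $[0,5]$ and round it. The direction $u_t$ is determined by $(z_t,x_t)$, so this update conforms to Definition 2.2.

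Let $f_{\delta,t}(z)$ be the average of $f_t$ over the ball of radius $\delta\le1$ around $z$. The identity $\mathbb E[\frac d\delta f_t(z+\delta u_t)u_t]=\nabla f_{\delta,t}(z)$ of Flaxman et al. (2005) shows that $\tilde g_t$ has conditional mean $\nabla f_{\delta,t}(z_t)$. Moreover, $\mathbb E\|\tilde g_t\|^2\le26d^2/\delta^2$.

Rounding moves the center by at most $T^{-2}$ and keeps it in $\mathcal X$. So for every $z\in\mathcal X$,

$$\|z_{t+1}-z\|^2\le\|z_t-\eta\tilde g_t-z\|^2+4T^{-2}.$$

Sum over $t$, use convexity, and take $\eta=\delta/(d\sqrt T)$. This gives

$$\mathbb E\sum_t\big(f_{\delta,t}(z_t)-f_{\delta,t}(z)\big)\le\frac5{2\eta}+\frac{13\eta d^2T}{\delta^2}\le\frac{16d\sqrt T}\delta.$$

Replacing $f_{\delta,t}(z_t)$ by $f_t(x_t)$, and $f_{\delta,t}(z)$ by $f_t(z)$, adds at most $6\delta T$ in expectation on $\mathcal F_{\rm Lip}$ and at most $\delta^2T$ on $\mathcal F_{\rm sm}$. The choices $\delta=(d^2/T)^{1/4}$ and $\delta=(d^2/T)^{1/6}$ give the two stated bounds. ∎
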